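# Why Order-Independent Learners Must Add Up Their Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justifications of general Bayesian updating usually assume much of the form of the rule they justify. I assume only that a deterministic rule is indifferent to the order of its evidence, and that it reaches its goal in the limit on i.i.d. data from an open convex set of sources. I show that any suitably continuous goal reached by such a rule depends only on the expectations of functions whose running totals the rule remembers exactly. If the goal is least expected loss among finitely many hypotheses, each of which could be best, then the rule's memory almost surely determines the general Bayesian posterior at every finite stage. I then determine when such a rule can find the best predictive mixture, for smooth positive densities on an interval and memories that obey a mild Lipschitz condition. The posterior can serve as the whole memory, for all finite lists of hypotheses, if and only if the scoring rule is quadratic. For analytic scoring rules, finite memory always suffices if and only if the entropy is, on some open set, a function of finitely many polynomials. For the logarithmic score, no finite memory suffices for any two distinct hypotheses.

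## 1 Introduction

Familiar updating rules keep running totals. Bayes's rule adds up log-likelihoods. The rule of Bissiri et al. (2016), which is meant for situations in which every hypothesis may be false, adds up losses:

> **General Bayesian updating.** Given a prior $\pi$, losses $L_i$ and observations $x_1,\dots,x_t$, give $H_i$ a probability proportional to $\pi_i\exp\{-\sum_{s\le t}L_i(x_s)\}$.

Why should evidence be treated this way? Vassend (2019) objects that the usual derivation takes additive losses for granted. He asks which rules are justified when we seek the best hypothesis, in whatever sense of "best" we please. He divides updating into a combination step and a normalization step, requires that the order of evaluation be irrelevant, and arrives at two rules. *Inferential updating* multiplies and rescales. *Predictive updating* adds, shifts and truncates at zero, and is intended for making weighted predictions.

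This leaves two questions. First, his argument also restricts the form of the rule, and it does not ask whether the rule attains its goal. Which goals can be attained by an order-independent rule of any form? Second, can such a rule attain the predictive goal? Predictive updating itself is not order independent, because of the truncation. From the prior $(\frac12,\frac12)$, the scores $(2,0)$ followed by $(0,2)$ lead to the posterior $(0,1)$, and the reverse order leads to $(1,0)$.

I answer both questions for deterministic rules and independent, identically distributed evidence. The answer to the first is that addition does not have to be assumed. Suppose an order-independent rule reaches a continuous goal throughout an open convex set of sources. Then the goal depends only on the expectations of functions whose running totals the rule remembers exactly (Theorem 1). If the goal is least expected loss, the rule must remember the total difference in loss between any two answers that could be best (Theorem 2). A requirement on behavior in the limit thus forces an exact conclusion at every finite stage. Neither theorem assumes that the rule is continuous or that its memory is finite-dimensional.

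The answer to the second question depends on how predictions are scored. I treat smooth positive densities on an interval, with a mild Lipschitz condition on memory. Order-independent updating from one posterior to the next can always find the best mixture of the hypotheses if and only if the scoring rule is quadratic (Theorem 5). If further memory is allowed and the scoring rule is analytic, the amount needed grows like $n^{k-1}$ for $n$ hypotheses, where $k$ is an integer attached to the scoring rule, or else it is infinite already for two hypotheses (Theorem 6). The logarithmic score is of the second kind.

Section 2 treats arbitrary goals and Section 3 treats prediction. Section 4 draws a consequence for Vassend's principle of Regularity and compares the results with earlier work. The proofs are in the appendices.

## 2 Why a reliable rule must keep running totals

### 2.1 Rules, sources and tallies

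Observations come from a probability space $(X,\nu)$. A *source* is a probability density with respect to $\nu$ that is bounded and bounded away from zero. Observations are drawn independently from an unknown source in a nonempty convex set $U$, which is open among densities in the supremum norm. The set $U$ may be as small as we like. Its openness expresses the thought that our assumptions about the source might be slightly wrong. I write $\langle p,f\rangle=\int pf\,d\nu$.

A *rule* has an initial memory $s_0$, and at stage $t$ it revises its memory and issues a report:

$$s_t=T_t(s_{t-1},x_t),\qquad a_t=\rho_t(s_t).$$

The memories lie in arbitrary measurable spaces, and $T_t$ and $\rho_t$ are arbitrary measurable maps. The report may be a posterior, an estimate or a decision. Write $s_t=F_t(x_1,\dots,x_t)$.

> **Order Independence.** For each $t$, permuting $x_1,\dots,x_t$ leaves the report $a_t$ unchanged, almost surely.

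The memory itself is allowed to depend on the order. The central notion of the paper is the following.

> **Tallying.** A rule *tallies* $f\in L^1(\nu)$ if for every $m\ge1$ there is a measurable $u_m$ such that, almost surely,
> $$f(x_1)+\dots+f(x_m)=u_m\big(F_m(x_1,\dots,x_m)\big).$$

The tallied functions form a vector space that contains the constants.

### 2.2 Arbitrary goals

A *goal* assigns to a source $p$ the right answer $\theta(p)$, which lies in a separable metric space. To allow for ties, I require only that $\theta$ be defined on a comeagre subset $U_0$ of $U$. I assume that $\theta$ is continuous in this sense: if $p_k,p\in U_0$ and $p_k\to p$ boundedly almost everywhere, then $\theta(p_k)\to\theta(p)$. For example, we may rank finitely many hypotheses by any criterion that is continuous in this sense and rarely ties, and let $\theta(p)$ be the winner. The criterion need not be an expected loss. A rule *reaches* the goal if $a_t\to\theta(p)$ in probability for every $p\in U_0$.

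> **Theorem 1 (Characterization of what an order-independent memory can learn).** *Suppose an order-independent rule reaches a goal $\theta$ as above. If $p,p'\in U_0$ satisfy $\langle p,f\rangle=\langle p',f\rangle$ for every function $f$ that the rule tallies, then $\theta(p)=\theta(p')$. Conversely, for every tallied $f$, the goal $p\mapsto\langle p,f\rangle$ can be reached by order-independent reports from the same memory.*

The proof is in Appendix B, and the idea is as follows. If a rule does not tally $f$, we can tamper with the distribution of a batch of $m$ observations so that the mean of $f$ changes while the distribution of the memory does not. Order Independence lets us regard any batch as the first, so we can tamper with all the batches without affecting the distribution of the report. It also lets us shuffle the observations. But a shuffled sequence of slightly tampered batches cannot be reliably told apart from an i.i.d. sample from a different source. The rule must therefore give the same answer for both sources.

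### 2.3 Goals given by a loss

Now suppose each report $a$ has a loss $L_a\in L^1(\nu)$. For $p\in U$, assume that $\langle p,L_a\rangle$ is measurable in $a$ and that $R(p)=\inf_a\langle p,L_a\rangle$ is finite.

> **Reliability.** For every $p\in U$, $\langle p,L_{a_t}\rangle\to R(p)$ in probability.

Call a report *live* if it attains $R(p)$ for some $p\in U$. The next result needs no assumption about continuity or ties. It is proved in Appendix C.

> **Theorem 2 (Losses must be added).** *Every order-independent, reliable rule tallies $L_a-L_b$ for all live reports $a$ and $b$.*

In particular, let the reports be probability vectors $w$ over $n$ hypotheses, with loss $\sum_iw_iL_i$. Reliability then says that the posterior concentrates on the hypotheses of least expected loss. Since the general Bayesian posterior is a function of the total loss differences, we have:

> **Corollary 3 (Justification of general Bayesian updating).** *Suppose each of finitely many hypotheses has least expected loss for some source in $U$. If an order-independent rule concentrates on the best hypotheses for every source in $U$, then at every stage its memory almost surely determines the general Bayesian posterior.*

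Conversely, general Bayesian updating with a positive prior is order independent and reliable, and its posterior is all the memory it needs. So it is the least that any such rule can remember. A rival may report different numbers, but it must carry this posterior inside it. When the loss is the negative log-likelihood, the rival's memory must be a sufficient statistic for the hypotheses.

Some goals turn out to be very demanding. Take $X=[0,1]$ with Lebesgue measure, let $U$ contain all sources, and let $L_a(x)=|x-a|$, so that we seek the median. Every $a\in(0,1)$ is live, and the totals $\sum_s|x_s-a|$ for rational $a$ determine the sample up to order. A reliable order-independent rule for the median must therefore remember every observation.

## 3 Deriving the limits of predictive updating

### 3.1 Counting memory

From now on $X=[0,1]$ and $\nu$ is Lebesgue measure. Let $\mathcal Q$ be the set of strictly positive $C^1$ densities, with the $C^1$ norm. A *scoring rule* is a continuous map $S:\mathcal Q\to C^1[0,1]$, where $S(q)(x)$ is the penalty for predicting $q$ when $x$ occurs. I always assume that it is strictly proper:

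$$\delta(p,q):=\langle p,S(q)-S(p)\rangle>0\qquad\text{for distinct }p,q\in\mathcal Q.$$

Its *entropy* is $G(q)=\langle q,S(q)\rangle$.

Given hypotheses $q_1,\dots,q_n\in\mathcal Q$, a posterior $w$ in the probability simplex $\Delta$ yields the weighted prediction $q_w=\sum_iw_iq_i$. I take the predictive goal to be that of making this prediction as accurate as possible, as in stacking (Yao et al., 2018). So the loss of $w$ is $S(q_w)$. A rule is *predictively reliable* if it is reliable for this loss on some $U$ that contains the hypotheses. The rules constructed below are in fact reliable for all sources.

One real number can encode a whole sample, so counting memory requires some regularity. A rule *uses $d$ registers* if its memories lie in $\mathbb R^d$ and each $F_t$ is locally Lipschitz on a dense open subset of $[0,1]^t$. This permits truncations, kinks and jumps. The stage $t$ is available free of charge. A rule is *posterior-only* if it meets this condition and its memory is its reported posterior. Such a rule uses $n-1$ registers.

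Let $r(q_1,\dots,q_n)$ be the dimension, modulo constant functions, of the span of the differences $S(q_w)-S(q_{w'})$ for $w,w'\in\Delta$.

> **Proposition 4 (The memory needed for prediction).** *The least number of registers used by an order-independent, predictively reliable rule is $r(q_1,\dots,q_n)$. If this dimension is infinite, no finite number suffices.*

The proof is in Appendix D. To see what the proposition rules out, take the logarithmic score $S(q)=-\log q$ and any $q_1\ne q_2$. Put $u=q_2/q_1-1$. The span contains $\log(1+\lambda u)$ for $0\le\lambda\le1$. If it were finite-dimensional, differentiating at $\lambda=0$ would show that it contains every positive power of $u$, modulo constants. That is impossible, because $u$ takes infinitely many values. So **no order-independent rule with finitely many registers is predictively reliable for the logarithmic score, whichever two distinct hypotheses we choose.**

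### 3.2 Characterization of posterior-only prediction

Call $S$ *quadratic* if $q\mapsto S(q)$ is affine modulo constant functions. In that case $\delta(p,q)$ is a positive definite quadratic form in $p-q$. Examples are the Brier score $\int q^2-2q(x)$ and the Continuous Ranked Probability Score (CRPS), which Vassend uses to illustrate predictive updating (see Gneiting and Raftery, 2007).

> **Theorem 5 (Characterization of the quadratic scores).** *For a strictly proper scoring rule $S$, the following are equivalent.*
>
> 1. *Every finite list of hypotheses in $\mathcal Q$ has a posterior-only rule that is order independent and predictively reliable.*
> 2. *Every pair of hypotheses in $\mathcal Q$ has a one-register rule that is order independent and predictively reliable.*
> 3. *$S$ is quadratic.*

The proof is in Appendix E. The rule that works can be stated explicitly. Put $\delta_{ij}=\delta(q_i,q_j)$ and begin with any positive prior $w_0$. On observing $x_t$, let $w_t$ be the unique positive probability vector such that

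$$w_t(i)\ \propto\ w_{t-1}(i)\exp\Big\{-S(q_i)(x_t)+\sum_j\delta_{ij}\big[t\,w_t(j)-(t-1)\,w_{t-1}(j)\big]\Big\}.\tag{3.1}$$

This is general Bayesian updating with a correction that rewards a hypothesis for differing from the others in the mixture. The resulting $w_t$ is a predictively oriented posterior in the sense of Shen et al. (2025) and McLatchie et al. (2025). The theorem shows that, beyond the quadratic scores, no order-independent posterior-only rule can do this job for all lists of hypotheses.

### 3.3 Characterization of finite-memory prediction

What if we allow more memory? Suppose that $S:\mathcal Q\to C^1[0,1]$ is real analytic, as the logarithmic, spherical and power scores and the CRPS are. By a *polynomial* I mean a continuous polynomial functional of $q$, such as $\int q^3$ or $\iint|x-y|\,q(x)q(y)\,dx\,dy$.

The *degree* of $S$ is the least $k\ge1$ such that, on some nonempty open subset of $\mathcal Q$,

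$$G=\varphi(P_1,\dots,P_m)\tag{3.2}$$

for a $C^1$ function $\varphi$ and finitely many polynomials $P_j$ of degree at most $k$. If there is no such $k$, the degree is infinite. Let $d(n)$ be the supremum, over lists of $n$ hypotheses, of the number of registers given by Proposition 4.

> **Theorem 6 (Characterization of finite-memory prediction).** *Let $S$ be an analytic, strictly proper scoring rule of degree $k$, and let $n\ge2$. If $k$ is infinite, then $d(n)$ is infinite. If $k$ is finite and (3.2) holds with $m$ polynomials, then*
> $$\binom{n+k-2}{k-1}-1\ \le\ d(n)\ \le\ m\binom{n+k-2}{k-1}.$$
> *In either case a comeagre set of lists needs exactly $d(n)$ registers. For every integer $k\ge2$, the power score $(k-1)\int q^k-k\,q(x)^{k-1}$ has degree $k$ and attains the lower bound for all $n$.*

The proof is in Appendix F. No intermediate rates of growth occur. In particular, memory proportional to the number of hypotheses suffices exactly when the entropy is, on some open set, a function of finitely many polynomials of degree at most two.

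## 4 Discussion

### 4.1 The difference between inference and prediction

Vassend distinguishes his two rules by Regularity, the principle that evidence should not drive a hypothesis to probability zero unless it refutes it. He finds the principle appropriate for inference and dispensable for prediction. For posterior-only rules, a generic version of it can be derived in both cases (Appendix D).

> **Corollary 7 (Regularity).** *Let a posterior-only rule be order independent. Suppose either that it is predictively reliable for affinely independent hypotheses, or that it satisfies the assumptions of Corollary 3 with $C^1$ losses whose differences $L_i-L_n$, $i<n$, are linearly independent modulo constants. Then there are open sets $O_t\subseteq[0,1]^t$, whose probability tends to one under every source, such that all hypotheses have positive posterior probability on a dense open subset of $O_t$.*

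So on typical evidence, any exclusion of a hypothesis can be undone by an arbitrarily small change in the data.

There is nevertheless a place for Vassend's normalization step. Suppose $S$ is quadratic and all the $\delta_{ij}$ with $i\neq j$ equal some $\delta_0>0$. Let $\Lambda_t(i)=\sum_{s\le t}S(q_i)(x_s)$. By (E.1) below, the mixture with the best total score is the Euclidean projection of $-\Lambda_t/(t\delta_0)$ onto $\Delta$. This projection shifts and truncates, just as his rule does. It is order independent and predictively reliable if it is applied afresh to the totals at each stage, while the untruncated totals stay in memory.

### 4.2 The relationship to earlier results

The axioms of Bissiri et al. (2016) say that updating on two losses in turn is the same as updating on their sum. The recent treatments of McAlinn and Takanashi (2026) and, for possibility functions, Houssineau and Chérief-Abdellatif (2026) retain such an axiom. Theorem 2 derives the need for the sum. Unlike those arguments, it does not fix the form of the reported posterior.

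The closest result I know is in the preprint *Order-Invariant Online Learning Forces an Exponential Family* (2026). It shows that a preconditioned gradient learner is order invariant only if its loss has exponential-family form, and it also fixes the learning rate. Theorems 1 and 2 replace the restriction to gradient learners with reliability, and so apply to rules of every form. The Darmois–Koopman–Pitman theorem (see Koopman, 1936; Hipp, 1974) restricts the models that have sufficient statistics of bounded dimension. There sufficiency is a premise, whereas in Corollary 3 it is a conclusion. Likewise, Jenkinson Alvarez (2026) shows that within a certain class of losses only polynomial ones admit an exact recurrent state of bounded size. Theorem 6 asks only for success in the limit.

Theorem 1 resembles the result of Li et al. (2014) that streaming algorithms can be replaced by linear sketches. Their argument uses deletions and worst-case streams, neither of which is available here. The estimate for shuffled samples in Appendix A is a tool in the tradition of the second-moment calculations of Bai and Hsing (2005), Han and Niles-Weed (2024) and Jiao et al. (2025). Theorem 5 adds a diachronic characterization of the quadratic scores to synchronic ones such as Selten's (1998).

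Finally, the recursion of Smith and Makov (1978) and Newton (2002) averages the current weights with their Bayesian update. It stores only the weights, and under suitable conditions it converges to the best mixture for the logarithmic score (Martin and Tokdar, 2009). It is well known to depend on the order of the data. Proposition 4 shows that no redesign with finitely many registers can remove this dependence and remain predictively reliable.

## 5 Conclusion

A learner who ignores the order of her evidence, and who succeeds even when her assumptions are slightly wrong, must add up that evidence. If she wants the best hypothesis, she must in effect keep the general Bayesian posterior. If she wants the best mixture, the totals she needs always fit into a posterior only when accuracy is measured quadratically.

The assumptions matter. If only mixtures of the hypotheses were possible sources, a few sample moments would identify the best one. The results also concern deterministic rules, independent observations and exact Order Independence. I have not determined what can be gained by relaxing these.

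## A Tampering with batches

**Lemma A.1.** *Let $P$ be a probability measure on $X$. Let $g$ be a function on $X^m$ with $|g|\le4^{-m-1}$ and $\mathrm E[g\mid x_j]=0$ for each $j$ under $P^m$. Divide $t=Nm$ variables into $N$ batches of size $m$, let $Z$ be the product of $1+g$ over the batches, and let $\bar Z$ be the average of $Z$ over all permutations of the variables. Then $\mathrm E\bar Z^2\le2$ under $P^t$.*

*Proof.* All norms are $L^2$ norms. Use the orthogonal decomposition of Hoeffding (1948), $g=\sum_Jg_J$, where $g_J$ depends only on the variables in $J$ and has mean zero in each of them. Only sets with $|J|\ge2$ occur, and $\|g_J\|\le4^{-m-1}$. Multiplying out gives the corresponding decomposition $Z=\sum_IZ_I$, with $Z_\emptyset=1$. For $0<z\le2$,

$$\sum_Iz^{|I|}\|Z_I\|=\Big(1+\sum_Jz^{|J|}\|g_J\|\Big)^N\le\exp\big(N\,2^m\,2^{m-2}z^2\,4^{-m-1}\big)=e^{Nz^2/16}.$$

For $1\le k\le t$, take $z=2\sqrt{k/t}$. This gives

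$$\sum_{|I|=k}\|Z_I\|\le2^{-k}(t/k)^{k/2}e^{k/4}.$$

If $|I|=k$, the permutation average of $Z_I$ is an average of $\binom tk$ orthogonal functions, one for each set of $k$ variables, each of norm at most $\|Z_I\|$. Its norm is therefore at most $\binom tk^{-1/2}\|Z_I\|\le(k/t)^{k/2}\|Z_I\|$. So the part of $\bar Z$ of order $k$ has norm at most $(e^{1/4}/2)^k\le2^{-k/2}$. Parts of different orders are orthogonal, and $\sum_{k\ge0}2^{-k}=2$. ∎

Fix a rule. Call $h\in L^\infty(\nu^m)$ *invisible* if $\mathrm E[h\mid F_m]=0$ under $\nu^m$. Its *trace* is

$$\bar h(y)=\frac1m\sum_{j=1}^m\mathrm E[h\mid x_j=y].$$

A trace is bounded and has integral zero.

**Lemma A.2.** *If $f\in L^1(\nu)$ satisfies $\langle\bar h,f\rangle=0$ for all invisible $h$, for all $m$, then the rule tallies $f$.*

*Proof.* Put $\Phi=\sum_{j\le m}f(x_j)$, so that $\mathrm E[h\Phi]=m\langle\bar h,f\rangle$. For any bounded $g$, the function $h=g-\mathrm E[g\mid F_m]$ is invisible. Hence

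$$0=\mathrm E[h\Phi]=\mathrm E\big[g\,(\Phi-\mathrm E[\Phi\mid F_m])\big].$$

It follows that $\Phi=\mathrm E[\Phi\mid F_m]$ almost surely. ∎

**Lemma A.3.** *Let the rule be order independent, let $h\in L^\infty(\nu^m)$ be invisible, and let $c>0$. There is $\varepsilon_0>0$ such that, for every source $p\ge c$ and every $|\varepsilon|\le\varepsilon_0$, the function $p'=p+\varepsilon\bar h$ is a source and*

$$\Pr\nolimits_p(a_t\in B)\le\sqrt{2\Pr\nolimits_{p'}(a_t\in B)}$$

*for all measurable $B$ and all multiples $t$ of $m$.*

*Proof.* For small $\varepsilon$, $p'\ge c/2$ and $b=p^{\otimes m}+\varepsilon h$ is a probability density on $X^m$. Since $h$ is invisible, $F_m$ has the same law under $b$ as under $p^{\otimes m}$.

Divide the sample into independent batches of size $m$, and change their density from $p^{\otimes m}$ to $b$, one batch at a time. By Order Independence we may put the batch being changed first. The report then depends on it only through $F_m$, which is independent of the other batches. So no step changes the law of $a_t$. By Order Independence again, we may replace $b$ by its symmetrization $b^{\rm s}$ and then shuffle the whole sample, still without changing that law.

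Every one-variable marginal of $b^{\rm s}$ is $p'$. Hence $g=b^{\rm s}/p'^{\otimes m}-1$ has $\mathrm E[g\mid x_j]=0$ under $p'^{\otimes m}$. Also $\|g\|_\infty\to0$ as $\varepsilon\to0$, uniformly over $p\ge c$. For small $\varepsilon$, then, the shuffled sample has the density $\bar Z$ of Lemma A.1 with respect to $p'^{\otimes t}$. The Cauchy–Schwarz inequality completes the proof. ∎

## B Characterization of what an order-independent memory can learn

Let $L_0^\infty$ be the Banach space of bounded functions with integral zero. Let $V$ consist of those $\mu\in L_0^\infty$ such that $\theta(p)=\theta(p')$ whenever $p,p'\in U_0$ and $p'-p$ is a multiple of $\mu$. The aim is to show that $V$ is a weak\* closed subspace containing all traces.

I will use the following device. Suppose $p,p'\in U_0$ are joined by a finite chain $p=p_0,\dots,p_l=p'$ in $U$. Since $U\setminus U_0$ is meagre, Baire's theorem gives arbitrarily small $\tau\in L_0^\infty$ such that all the $p_i+\tau$ lie in $U_0$. We can also require that $\tau$ move any prescribed countable set of points outside $U\setminus U_0$. If $\theta(p_i+\tau)=\theta(p_{i+1}+\tau)$ for all $i$ and all such small $\tau$, then letting $\tau\to0$ gives $\theta(p)=\theta(p')$.

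*Traces belong to $V$.* Suppose $p'-p$ is a multiple of $\bar h$. Choose $c>0$ with $p,p'\ge2c$, and divide the segment between them into steps $\varepsilon\bar h$ with $|\varepsilon|\le\varepsilon_0$. Apply Lemma A.3 to $p_i+\tau$ and $p_{i+1}+\tau$, with $B$ the complement of a ball around $\theta(p_{i+1}+\tau)$. It shows that, along multiples of $m$, the reports converge to $\theta(p_{i+1}+\tau)$ under both sources. So the two values of $\theta$ agree.

*$V$ is a subspace.* It is closed under scalar multiplication by definition. Suppose $\mu,\mu'\in V$ and $p'-p$ is a multiple of $\mu+\mu'$. Join $p$ to $p'$ by a staircase whose steps are alternately multiples of $\mu$ and $\mu'$. A fine enough staircase lies in $U$, and the device applies.

*$V$ is closed under bounded almost everywhere limits.* Let $\mu_k\in V$ converge in this way to $\mu$, and suppose $p'-p$ is a multiple of $\mu$. Divide the segment into steps $\eta\mu$ so short that the points $p_i+\eta\mu_k$ lie in $U$, at a distance from its boundary that is bounded below. Choose $\tau$ so that the points $p_i+\tau+\eta\mu_k$ also lie in $U_0$. Then

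$$\theta(p_i+\tau)=\theta(p_i+\tau+\eta\mu_k)\longrightarrow\theta(p_{i+1}+\tau),$$

and the device applies again.

It follows that the intersection of $V$ with any closed ball of $L^\infty$ about zero is convex and closed in $L^2$. It is therefore weakly closed in $L^2$, and hence weak\* closed in $L^\infty$. The Krein–Šmulian theorem says that a convex subset of a dual Banach space is weak\* closed if its intersections with these balls are. So $V$ is weak\* closed, and it is the annihilator of

$$V_\perp=\{f\in L^1:\langle\mu,f\rangle=0\text{ for all }\mu\in V\}.$$

By Lemma A.2, every member of $V_\perp$ is tallied. If $p$ and $p'$ agree on all tallied functions, then $p'-p\in V$, and so $\theta(p)=\theta(p')$.

For the converse, report $u_t(s_t)/t$ and apply the law of large numbers. ∎

## C Losses must be added

Let $a$ be optimal for $p\in U$, let $b$ be optimal for $p'\in U$, and let $\mu$ be a trace. By Lemma A.2, it suffices to show that $\langle\mu,L_a\rangle=\langle\mu,L_b\rangle$.

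Choose $\varepsilon>0$ so small that, for every $z$ on the segment from $p$ to $p'$, the points $z\pm\varepsilon\mu$ lie in $U$ and Lemma A.3 applies to them. Fix $\eta>0$. By that lemma and Reliability, with probability tending to one under $z$, along multiples of $m$, the report is within $\eta$ of optimal for all three sources $z$ and $z\pm\varepsilon\mu$. So some single report has this property. Its expected loss is linear in the source. Letting $\eta\to0$, we obtain

$$R(z+\varepsilon\mu)-R(z)=R(z)-R(z-\varepsilon\mu)=:\sigma(z).$$

Next I show that $\sigma$ is constant on the segment. The function $R$ is concave. Applying concavity to the pairs $z\pm\varepsilon\mu$, $z'\mp\varepsilon\mu$ gives

$$|\sigma(z)-\sigma(z')|\le2R\big(\tfrac{z+z'}2\big)-R(z)-R(z').\tag{C.1}$$

The function $\psi(\lambda)=R(p+\lambda(p'-p))$ is finite and concave on an open interval containing $[0,1]$. For the points with parameters $\lambda$ and $\lambda+1/l$, the right side of (C.1) is at most $[\psi'_+(\lambda)-\psi'_+(\lambda+1/l)]/(2l)$, where $\psi'_+$ is the right derivative. Summing over $l$ steps gives

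$$|\sigma(p)-\sigma(p')|\le\frac{\psi'_+(0)-\psi'_+(1)}{2l}.$$

Since $l$ is arbitrary, $\sigma(p)=\sigma(p')$.

Finally, the optimality of $a$ gives $R(p\pm\varepsilon\mu)\le R(p)\pm\varepsilon\langle\mu,L_a\rangle$. The two signs together yield $\sigma(p)=\varepsilon\langle\mu,L_a\rangle$. In the same way, $\sigma(p')=\varepsilon\langle\mu,L_b\rangle$. ∎

## D Registers and Regularity

**Lemma D.1.** *Let $O\subseteq\mathbb R^t$ be nonempty and open, let $F:O\to\mathbb R^d$ be Lipschitz, and let $\Phi:O\to\mathbb R^e$ be $C^1$ with derivative of rank $e$ everywhere. If $\Phi=u\circ F$ almost everywhere for some Borel function $u$, then $e\le d$.*

*Proof.* Shrinking $O$ and truncating $u$, we may assume that $\Phi$ is Lipschitz and $u$ is bounded. Let $j\le d$ be the largest integer for which some wedge product $\omega$ of the differentials of $j$ components of $F$ is nonzero on a set of positive measure. For $j=0$ take $\omega=1$. If $j=t$, then $e\le t\le d$. Otherwise, for every compactly supported smooth $(t-j-1)$-form $\chi$ and every Lipschitz function $\phi$,

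$$\int\phi\,\omega\wedge d\chi=\pm\int d\phi\wedge\omega\wedge\chi.\tag{D.1}$$

This is Stokes's theorem when all the functions are smooth. It extends to Lipschitz functions by mollification, since their gradients then converge boundedly almost everywhere.

Take $\phi=\psi\circ F$ with $\psi$ smooth and compactly supported. The right side vanishes by the maximality of $j$. So the image under $F$ of the finite signed measure $\omega\wedge d\chi$ is zero. The left side therefore vanishes for $\phi=\Phi_i$, which equals $u_i\circ F$ almost everywhere. As $\chi$ is arbitrary, $d\Phi_i\wedge\omega=0$ almost everywhere. Where $\omega\ne0$, this puts the $e$ independent differentials $d\Phi_i$ in a space of dimension $j$. ∎

*Proof of Proposition 4.* Every $w$ is live, since it is optimal for the source $q_w\in U$. By Theorem 2, the rule tallies the whole span that defines $r$. Take $f_1,\dots,f_e$ in that span, independent modulo constants. Their derivatives are linearly independent, so there are $y_1,\dots,y_e\in(0,1)$ with $\det(f_i'(y_j))\ne0$. The map

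$$\Phi_t(x)=\Big(\sum_{s\le t}f_i(x_s)\Big)_{i\le e}$$

therefore has rank $e$ near $(y_1,\dots,y_e)$ when $t=e$. That neighborhood contains a ball on which $F_e$ is Lipschitz. By Lemma D.1, the rule uses at least $e$ registers.

Conversely, suppose $r$ is finite, and let $f_1,\dots,f_r$ be a basis modulo constants. Store $\Phi_t$. Together with $t$, it determines all differences between the total scores of mixtures. Among weight vectors whose entries are multiples of $1/t$, report the lexicographically first with the least total score. This rule is order independent. Since $S(q_w)(x)$ is continuous on the compact set $\Delta\times[0,1]$, the uniform law of large numbers shows that it is reliable for every source. ∎

*Proof of Corollary 7.* In both cases the rule tallies $e=n-1$ functions that are $C^1$ and independent modulo constants. In the inferential case this is Theorem 2. In the predictive case, note that $\langle q_w-q_{w'},S(q_{w'})-S(q_w)\rangle>0$ for $w\ne w'$. So no nonzero vector in the span of the $q_i-q_n$ annihilates all score differences, and $r\ge n-1$.

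Let $O_t\subseteq(0,1)^t$ be the open set where $\Phi_t$ has rank $n-1$. It contains every interior sample with an observation near each $y_j$, so its probability tends to one. Take a ball in $O_t$ on which $F_t$ is Lipschitz. The subset on which a given hypothesis has probability zero is relatively closed. It has empty interior by Lemma D.1, because on it $F_t$ takes values in a face of dimension $n-2$. So the posterior is positive on a dense open subset of the ball. The union of these balls is dense in $O_t$. ∎

## E Characterization of the quadratic scores

Let $E$ be the Banach space of $C^1$ functions with integral zero, so that $\mathcal Q$ is open and convex in $1+E$. Propriety gives

$$\langle v,S(q+v)\rangle\le G(q+v)-G(q)\le\langle v,S(q)\rangle.$$

As $S$ is continuous, $G$ is $C^1$ with $dG(q)[v]=\langle v,S(q)\rangle$. A $C^1$ function annihilates $E$ only if it is constant. We may therefore identify $S(q)$ modulo constants with $dG(q)\in E^*$.

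That (1) implies (2) is immediate.

*(2) implies (3).* By Proposition 4, $dG$ maps every segment into a line. Let $\Omega$ be the intersection of $\mathcal Q$ with an affine plane, and let $\gamma:\Omega\to\mathbb R^2$ be the gradient of the restriction of $G$, in affine coordinates. Then $\gamma$ is continuous and maps segments into lines. It is injective by strict propriety.

Now use the local fundamental theorem of projective geometry (Shiffman, 1995): a continuous injection from a connected open subset of the real projective plane into that plane, which carries the part of each line in its domain into a line, is the restriction of a projective transformation. Thus

$$\gamma(z)=\frac{Mz+b}{c\cdot z+c_0}.$$

Because $\gamma$ is a gradient, its derivative is symmetric. This says that

$$M_{12}-c_2\gamma_1(z)=M_{21}-c_1\gamma_2(z)\qquad\text{for all }z\in\Omega.$$

If $c\ne0$, the image of $\gamma$ would lie in a line, but projective transformations are open maps. So $c=0$ and $\gamma$ is affine. Any segment and any direction $v\in E$ fit in a common plane. Hence $dG(q)[v]$ is affine in $q$ for every $v$, and $S$ is quadratic.

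*(3) implies (1).* Let $K:E\to E^*$ be the linear part of $dG$, and put $B(v)=-\frac12K(v)[v]$. Integrating $dG$ along a segment gives $\delta(p,q)=B(p-q)$, so $B$ is a positive definite quadratic form. The function $S(q_w)-\sum_iw_iS(q_i)$ is constant. Integrating it against $q_w$ shows that its value is $-\sum_iw_iB(q_w-q_i)$. So we have the ambiguity decomposition (compare Krogh and Vedelsby, 1995)

$$S(q_w)=\sum_iw_iS(q_i)-\frac12\sum_{i,j}\delta_{ij}w_iw_j.\tag{E.1}$$

If $\sum_iz_i=0$, then $\sum_{i,j}\delta_{ij}z_iz_j=-2B(\sum_iz_iq_i)\le0$. Thus $S(q_w)(x)$ is convex in $w$.

Let $w_t$ minimize

$$\sum_{s\le t}S(q_w)(x_s)+\sum_iw_i\log\frac{w_i}{w_0(i)}$$

over $\Delta$. The objective is strictly convex, and its minimizer is positive. It is characterized by

$$w_t(i)\propto w_0(i)\exp\Big\{-\sum_{s\le t}S(q_i)(x_s)+t\sum_j\delta_{ij}w_t(j)\Big\}.$$

Dividing by the same equation for $t-1$ gives (3.1). For any positive $w_{t-1}$, (3.1) is itself the first-order condition of a problem of the same kind, with positive definite Hessian along $\Delta$. So it has a unique solution, which is $C^1$ in $(w_{t-1},x_t)$ by the implicit function theorem. The rule is therefore posterior-only.

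It is order independent because the objective is. The last term of the objective is bounded on $\Delta$, so $w_t$ minimizes the average score up to $O(1/t)$. The uniform law of large numbers gives reliability for every source. ∎

## F Characterization of finite-memory prediction

Put $N=n-1$. By Appendix E, $r$ is the dimension of the span of the differences $dG(q_w)-dG(q_{w'})$ in $E^*$.

*Generic lists.* The condition $r\le d$ says that all $(d+1)\times(d+1)$ determinants formed by evaluating such differences on vectors of $E$ vanish. These determinants are analytic functions on the connected set $\mathcal Q^n$. So the condition holds either everywhere or only on a closed, nowhere dense set. Hence $r=d(n)$ on a comeagre set.

*The upper bound.* Suppose (3.2) holds on a ball, and take the hypotheses in that ball. Then $dG(q_w)$ lies in the span of the $dP_j(q_w)$. Each of these is an $E^*$-valued polynomial of degree at most $k-1$ in $N$ variables, and so has at most $\binom{N+k-1}{k-1}$ coefficients. This proves the bound for an open set of lists, and therefore for all lists.

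*The lower bound.* It suffices to prove the following for every $j\ge1$:

$$\text{if }\ d(n)<\binom{N+j}{j}-1,\ \text{ then the degree of $S$ is at most }j.\tag{F.1}$$

The argument borrows an idea from the theory of generic initial ideals (Galligo, 1974). For $z=(o,v_1,\dots,v_N)\in\mathcal Q\times E^N$ and a nonzero multi-index $\alpha\in\mathbb N^N$, define

$$y_\alpha(z)=D^{|\alpha|+1}G(o)[v_1^{\alpha_1},\dots,v_N^{\alpha_N},\,\cdot\,]\in E^*,$$

where an exponent indicates repetition of an argument. Up to nonzero factors, these are the derivatives at $w=0$ of $dG(o+\eta\sum_iw_iv_i)-dG(o)$. Considering the hypotheses $o,o+\eta v_1,\dots,o+\eta v_N$ for small $\eta>0$, we see that the $y_\alpha(z)$ span at most $d(n)$ dimensions.

Order the multi-indices by total degree and then lexicographically, with $e_1$ the largest unit index. Whether $\beta<\alpha$ depends only on $\alpha-\beta$. Recursively, call $\alpha$ *free* if $y_\alpha$ and the $y_\beta$ with free $\beta<\alpha$ are linearly independent at some $z$. There are at most $d(n)$ free indices. Let $Z_0$ be the nonempty open set on which all their $y_\beta$ are independent.

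An index $\alpha$ fails to be free exactly when $y_\alpha$ lies in the span of the earlier $y_\beta$ throughout $Z_0$. In that case

$$y_\alpha=\sum_{\beta<\alpha,\ \beta\text{ free}}c_\beta\,y_\beta\quad\text{on }Z_0,\tag{F.2}$$

and the coefficients are analytic by Cramer's rule. Differentiating (F.2) gives two closure properties.

1. Move $o$ in the direction $v_i$. The derivative of $y_\beta$ is $y_{\beta+e_i}$, and every index on the right remains below $\alpha+e_i$. So $\alpha+e_i$ is not free.
2. Suppose $i>1$ and $\alpha_i>0$. Move $v_i$ in the direction $v_1$. The derivative of $y_\beta$ is $\beta_iy_{\beta-e_i+e_1}$, and every index on the right remains below $\alpha-e_i+e_1$. So $\alpha-e_i+e_1$ is not free.

There are $\binom{N+j}{j}-1$ indices with $1\le|\alpha|\le j$. Under the hypothesis of (F.1), one of them is not free. By property 2, $|\alpha|e_1$ is not free. By property 1, no $\beta$ with $\beta_1\ge j$ is free.

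Fix a point of $Z_0$. Rescaling $v_1$ keeps it in $Z_0$, so we may assume that $v_1$ lies in a ball on which the Taylor series of $dG$ at $o$ converges. Hold $o,v_2,\dots,v_N$ fixed and let $v$ vary near $v_1$. For each free $\beta$, $y_\beta$ is the differential of

$$P_\beta(v)=\frac{1}{\beta_1+1}D^{|\beta|+1}G(o)[v^{\beta_1+1},v_2^{\beta_2},\dots,v_N^{\beta_N}],$$

a polynomial of degree at most $j$. The function $\tilde G(v)=G(o+v)-dG(o)[v]$ has differential $\sum_{i\ge1}y_{ie_1}/i!$, which lies in the span of the $dP_\beta(v)$. These finitely many differentials are independent, so the $P_\beta$ form part of a local coordinate system. The derivative of $\tilde G$ along the remaining coordinates is zero. Thus $\tilde G$ is locally a $C^1$ function of the $P_\beta$. Adding back the linear term proves (F.1).

For finite $k\ge2$, take $j=k-1$. For $k=1$ the bound is trivial. For infinite $k$, let $j\to\infty$.

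*Sharpness.* The power score has entropy $-\int q^k$, so its degree is at most $k$. Modulo constants,

$$S(q_w)=-k\sum_{|\gamma|=k-1}b_\gamma(w)\,q_1^{\gamma_1}\cdots q_n^{\gamma_n},$$

where the $b_\gamma(w)$ are the $\binom{n+k-2}{k-1}$ multinomial probabilities. They are linearly independent functions on $\Delta$ that sum to one. So the differences of the vectors $(b_\gamma(w))_\gamma$ span a space of dimension $\binom{n+k-2}{k-1}-1$, and $r$ is at most this number.

Now take $q_i(x)\propto e^{\lambda_ix}$, with the $\lambda_i$ positive and rationally independent. The products $q_1^{\gamma_1}\cdots q_n^{\gamma_n}$ are then independent modulo constants, so equality holds. Since $d(n)$ grows like $n^{k-1}$, the upper bound shows that the degree is exactly $k$. ∎
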